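# Random variate generators for first passage times of random walks, based on sums and conditioned sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** An exact generator is given for the time and place at which a random walk first rises above a boundary. The step distribution is arbitrary. It is used only through two subroutines, which generate a sum of steps, and a partial sum given the total. For a horizon $n$ and a concave boundary starting at or above the walk, the expected number of subroutine calls is at most $\log_2^2(n+1)+\log_2(n+1)+7$. For a boundary with $r$ convex or concave pieces it is $O(r\log^2 n)$, again uniformly over all step distributions. Any generator that does the same job for all step distributions through these subroutines needs order $\log n$ calls in the worst case. Applications include busy periods, the Reed–Frost epidemic, and navigation in size-conditioned Galton–Watson trees that are never written down.

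## 1. Introduction

Let $X_1,X_2,\dots$ be iid real random variables, let $S_k=X_1+\dots+X_k$, and let $g$ be a real function on the nonnegative integers. We wish to generate the first passage time

$$\tau=\min\{k\ge 1: S_k>g(k)\},\tag{1}$$

together with $S_{\tau-1}$ and $S_\tau$. The value $g(0)$ does not affect $\tau$, and we always assume that $g(0)\ge 0$.

When the steps are standard exponential and $g(k)=p+\lambda(k-1)$ for $k\ge1$, with $p>0$ and $0\le\lambda\le1$, then $\tau-1$ has the Poisson-Poisson distribution of Consul and Jain (1973). Devroye (1989) obtained uniformly fast generators for this law, and for the Ressel law, which describes a first passage in continuous time. Those generators rest on explicit formulas for the probabilities. Such formulas are usually lost when the boundary is bent or the walk jumps in both directions. Three situations motivate us:

A. **Steps of both signs.** With $g$ constant, (1) describes ladder variables, busy periods of single-server queues, and ruin. In the critical case $E\tau=\infty$, so that following the walk takes infinite expected time.

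B. **Curved boundaries.** These occur in sequential tests. They also describe the final size of an epidemic in a finite population, of which the Poisson-Poisson law is a limit.

C. **Many passages of one walk.** The subtree sizes in a size-conditioned Galton–Watson tree are first passage times of a single conditioned walk. They must be generated consistently.

It is useful to let the steps carry extra information. Thus, $X_i$ is the first coordinate of a vector $Y_i$, the $Y_i$ are iid, and $R_k=Y_1+\dots+Y_k$. One may always take $Y_i=X_i$. A *block* is a pair $(\ell,y)$, standing for $\ell$ steps with total $y$. We assume that two subroutines are available.

- SUM$(m)$ returns a new block $(m,y)$, with $y$ distributed as $R_m$.
- SPLIT$(B,m)$ takes a block $B=(\ell,y)$ and an integer $0<m<\ell$. It returns $(m,y')$ and $(\ell-m,y-y')$, with $y'$ distributed as $R_m$ given $R_\ell=y$.

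For many familiar families both take uniformly bounded expected time (section 5). Nothing else is assumed about the steps. In particular, they need not have a mean or a density, and no probability is evaluated outside the subroutines.

Section 2 describes a recursive decomposition of the walk whose combinatorial structure does not depend on the step distribution. Section 3 reviews earlier approaches. The generator is in section 4, and applications are in section 5. If $N$ is the number of calls to SUM and SPLIT, the main results are as follows.

A. The first passage up to time $n$ is generated exactly, with

$$E(N)\le \left(1+\tfrac32\kappa\right)\lg^2(n+1)+\lg(n+1)+7 .$$

Here $\kappa$ depends on $g$ only. It is $0$ for concave $g$, and at most $r$ if $g$ has $r$ convex or concave pieces (Theorem C1).

B. If $\tau<\infty$ almost surely, no horizon is needed, and $E(N)\le 2+(18+8\kappa)E\lg^2\tau$. For $g\equiv0$, this is at most $2+75/\rho^2$ for all walks with $P(S_k>0)\ge\rho>0$ for every $k\ge1$ (Theorem C2).

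C. Any number of questions about values, maxima and passages above constant levels of one walk of length $n$ can be answered consistently. The most expensive of them costs $O(\log^2n)$ calls in expectation (Theorem C3).

Section 6 gives lower bounds for generators that work for all step distributions through these subroutines. To return $(\tau,S_\tau)$ they need order $\log n$ calls in the worst case, and order $n$ calls if SPLIT is not allowed. Two-sided boundaries need order $n$ calls even with SPLIT. We do not close the gap between $\log n$ and $\log^2n$. Proofs are collected in section 7.

We write $\lg$ for the logarithm to base 2, and $H_n=1+\frac12+\dots+\frac1n$. Note that $H_n\le\lg(n+1)$. Exactness and time refer to the usual model with real arithmetic and a source of uniform variates (Devroye, 1986).

## 2. Properties of the walk

To break ties, we append to each $Y_i$ an independent standard normal coordinate $Z_i$. This costs one normal variate per call. Indeed, a sum of $m$ of the $Z_i$ is normal with variance $m$. Given that $\ell$ of them add up to $z$, the sum of $m$ of these is normal with mean $mz/\ell$ and variance $m(\ell-m)/\ell$.

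The *slope* of a nonempty set of steps is the average of its $X_i$. Its *key* is the pair formed by the slope and the average of its $Z_i$. Keys are compared lexicographically. With probability one, distinct sets have distinct keys.

In this section we condition on the unordered set of the first $n$ steps. Their order is then uniformly random. The interval $(a,b]$ stands for the steps in positions $a+1,\dots,b$.

A sequence of steps is an *arch* if each nonempty proper initial segment has a smaller key than the whole sequence. If $(a,b]$ is an arch with slope $s$, the walk stays on or below the chord:

$$S_k\le S_a+(k-a)s,\qquad a\le k\le b.\tag{2}$$

A *uniform arch* on a set of steps is chosen uniformly among those orderings of the set that are arches. The *cycle partition* of a set is its partition into the cycles of a uniform random permutation.

**Lemma P1. Faces.** (Sparre Andersen, 1954; Spitzer, 1956; Goldie, 1989; Abramson and Pitman, 2011.) *A set of $m$ steps has $(m-1)!$ arches. Every sequence of steps is, in exactly one way, a concatenation of arches with decreasing keys, called its faces.*

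*If $\ell$ steps are in uniformly random order, then their partition into faces is distributed as the cycle partition. Given the partition, the faces are independent uniform arches. A given subset of size $m$ is a face with probability $1/\bigl(m\binom{\ell}{m}\bigr)$.*

The chords of the faces form the least concave majorant of the walk. The generator rests on the fact that an arch can be taken apart in almost the same manner.

**Lemma P2. Cutting an arch.** *Take a uniform arch on $\ell\ge2$ steps, and cut it at an independent uniform point of $\{1,\dots,\ell-1\}$. List the faces of the left part, followed by those of the right part.*

*The resulting partition is distributed as the cycle partition, conditioned on having at least two parts. Given the partition, the parts are independent uniform arches. The list consists of the parts whose key is smaller than that of the original arch, in decreasing order of keys, followed by the other parts, in decreasing order of keys.*

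We iterate this operation. Let $U_1,\dots,U_{n-1}$ be iid uniform $[0,1]$ random variables, independent of the walk. The *face tree* has root $(0,n]$, and the children of the root are its faces. Any other node $(a,b]$ with $b-a\ge2$ is cut at the point $c\in\{a+1,\dots,b-1\}$ for which $U_c$ is smallest. Its children are the faces of $(a,c]$, followed by those of $(c,b]$. The leaves are the $n$ steps.

Each cut is uniform given the earlier ones. Hence Lemma P1 describes the first generation of the face tree, and Lemma P2, applied independently to each node, describes the later generations.

**Lemma P3. Size of the generations.** *For $j\ge1$, let $Q_j$ be the sum of $\ell(\ell-1)$ over the lengths $\ell$ of the nodes in generation $j$. Let $L_j$ be the largest of these lengths, with $L_j=1$ if the generation is empty. Then*

$$E\,Q_j\le n^22^{-j},\qquad \sum_{j\ge1}E\lg L_j\le \lg^2n+7 .$$

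The position of a node depends strongly on its slope. For example, the steepest face is always the first one. Nevertheless, no particular set of steps is very likely to cover a given time. This is what allows us to treat boundaries that are not concave.

**Lemma P4. Location of a node.** *Fix a set $B$ of $\ell\ge2$ of the $n$ steps, and an integer $t$. The probability that $B$ is the set of steps of a non-root node $(a,b]$ with $a<t<b$ is at most*

$$\frac{3}{\ell\binom n\ell}.$$

## 3. Design of a generator

The rejection method requires computable probabilities and a dominating curve, and for (1) we generally have neither. One may instead generate the steps one at a time. With a change of measure, this can even settle questions about an infinite horizon (Blanchet, Dong and Liu, 2019), but every step before the passage is paid for. For Lagrange distributions, the branching process method of Devroye (1992) advances a whole generation at once. It relies on the walk being unable to jump over a level.

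In continuous time, exact methods exist for special Lévy processes, such as those of bounded variation treated by Chi (2016). Ferreiro-Castilla and van Schaik (2015) give an approximate method for processes whose Wiener–Hopf factors can be sampled.

Another natural idea is bisection. For increasing steps and a constant level, the endpoints of a block show whether it contains the passage, and $O(\log n)$ calls suffice. The closest earlier algorithm that we know is of this type. Bodini and Durand (2026) use batch totals and hypergeometric splits to generate, exactly and in polylogarithmic time, the passage across a line of the discrete walks that arise in their tree samplers.

In general, however, a walk can cross and come back inside a block. Walter and Wiese (2020), working with Gaussian processes, discard the blocks in which this is unlikely, and accept a small error. For arbitrary steps we have no tail bound on which to base such a decision.

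Lemma P1 does give a distribution-free way of deciding whether a block crosses a level, since the maximum of the walk is the sum of the positive increments of its faces. This is the idea behind the simulation of extrema by González Cázares, Mijatović and Uribe Bravo (2022). It also identifies the face in which the passage occurs. But that face can have length of order $n$, and its steps are no longer exchangeable, so bisection with SPLIT cannot be resumed inside it.

Lemma P2 removes this obstacle. We never ask for the value of an arch at a prescribed time. We break its steps into random groups and sort the groups by key. The cut point comes out as a by-product, and every group is again an arch, with the deterministic upper bound (2).

Recursive convex minorants with uniformly chosen points were used by Broutin and Marckert (2023) to construct continuum trees from Brownian paths. We are not aware of an earlier use of such a recursion for generating first passages, or of an earlier polylogarithmic bound valid for all step distributions.

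## 4. A universal generator

### 4.1. A finite horizon

The following procedure is the usual stick-breaking construction of the cycle partition. For a block of length $\ell$, the choice $h=\ell$ gives the cycle partition. The choice $h=\ell-1$ conditions it on having at least two parts.

**Procedure BREAK(B, h)**

```
Start with an empty list. Generate M uniformly on {1,...,h}.
WHILE M < length(B)
    (B', B) ← SPLIT(B, M). Add B' to the list.
    Generate M uniformly on {1,...,length(B)}.
Add B to the list.
RETURN the list, sorted by decreasing key.
```

The generator traverses the face tree from left to right. It opens a node only if the chord of that node rises above the boundary. Below, $S$ denotes the first coordinate of $R$.

**First passage generator**

```
[SET-UP]
List ← BREAK(SUM(n), n), t ← 0, R ← 0.

[GENERATOR]
WHILE List is not empty
    Remove the first block B = (ℓ, y) from List. Let s be its slope.
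    IF S + js ≤ g(t+j) for all j = 1,...,ℓ
        THEN t ← t + ℓ, R ← R + y.
    ELSE IF ℓ = 1
        THEN RETURN (t+1, R, R+y).
    ELSE (open B)
        Parts ← BREAK(B, ℓ−1).
        Move the blocks whose key exceeds that of B from the front
            of Parts to its end, keeping their order.
        Put Parts at the front of List.
RETURN ("no passage", R).
```

The boundary enters the complexity through one number. Put $d_k=g(k)-g(k-1)$. For real $s$, count the changes of sign from minus to plus in the sequence $d_1-s,d_2-s,\dots$, ignoring zeros and stopping at the horizon if there is one. Let $\kappa$ be the supremum of this count over $s$.

If $g$ is concave, then $\kappa=0$. We say that $g$ has $r$ convex or concave pieces if $(d_k)$ consists of $r$ monotone runs. In that case $\kappa\le r$, because a monotone run cannot contain the positive terms of two such changes.

**Theorem C1. Exactness and complexity.** *For every step distribution, every $n\ge1$ and every $g$ with $g(0)\ge0$, the output of the algorithm is distributed as $(\tau,R_{\tau-1},R_\tau)$ on $\{\tau\le n\}$ and as ("no passage", $R_n$) on $\{\tau>n\}$. We always have $N\le n$, and*

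$$E(N)\le\left(1+\tfrac32\kappa\right)\lg^2(n+1)+\lg(n+1)+7 .$$

*If SUM$(n)$ is replaced by a block with a prescribed total, then the same statements hold for the walk conditioned on that total, for almost every value of the total.*

For example, a concave boundary and $n=10^{12}$ require fewer than 1700 calls on average, whatever the steps may be.

The remaining work is modest. Sorting costs on average $O(\log\log n)$ comparisons per call, and the test in the first IF statement is made at most $2N$ times. For concave $g$ it suffices to test $j=\ell$. For $r$ known convex or concave pieces, one tests the ends of each concave piece and uses bisection on each convex piece.

Suppose that the calls take bounded expected time and that $g$ is evaluated at unit cost. The total expected time is then $O(\log^2n\log\log n)$ for concave $g$, and $O(r^2\log^3n)$ for $r$ pieces.

### 4.2. No horizon

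Put $t_{-1}=0$ and $t_j=2^{2^j}$ for $j\ge0$. Run the generator on $(t_{j-1},t_j]$ for $j=0,1,\dots$, starting each stage from the position reached in the previous one, until a passage is found.

**Theorem C2. Complexity.** *If $\tau<\infty$ almost surely and $\kappa<\infty$, then this procedure generates $(\tau,R_{\tau-1},R_\tau)$ exactly, and*

$$E(N)\le 2+(18+8\kappa)\,E\lg^2\tau .$$

*If $g\equiv0$ and $P(S_k>0)\ge\rho>0$ for all $k\ge1$, then $\tau<\infty$ almost surely, and $E(N)\le2+75/\rho^2$.*

The first bound is finite as soon as $\tau$ has a finite moment of some positive order. The second gives a uniformly bounded expected number of calls for the first ladder epoch and ladder height over large nonparametric classes.

One can take $\rho=1/2$ for all symmetric continuous step distributions. One can take $\rho=1/e$ for all log-concave densities with nonnegative mean, since log-concavity is preserved by convolution, and a log-concave random variable exceeds its mean with probability at least $1/e$ (see Lovász and Vempala, 2007).

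## 5. Particular families

For the following steps, both subroutines reduce to standard generators with uniformly bounded expected time (Devroye, 1986, chapters IX and X; Stadlober, 1990).

| Step | SUM | SPLIT |
|---|---|---|
| normal | normal | normal |
| gamma | gamma | beta |
| Poisson | Poisson | binomial |
| binomial | binomial | hypergeometric |
| negative binomial | negative binomial | beta-binomial |

A linear combination of a fixed number of independent variables from the table is handled by storing its terms as coordinates of $Y_i$.

For an arbitrary distribution with $D$ atoms, let $Y_i$ include the indicators of the atoms. Then SUM is multinomial and SPLIT is multivariate hypergeometric. Each takes expected time $O(D)$, regardless of the locations and weights of the atoms.

### 5.1. Steps of both signs

Consider a single-server queue with independent gamma interarrival times $A_i$ and gamma service times $V_i$. Take $Y_i=(A_i-V_i,V_i)$ and $g\equiv0$. Then $\tau$ is the number of customers in a busy period. The two coordinates of $R_\tau$ are the length of the following idle period and the length of the busy period.

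When both shape parameters are at least one, $A_i-V_i$ is log-concave. By Theorem C2, the three quantities are generated jointly with an expected number of calls that is bounded over all such shapes and all traffic intensities up to and including one.

### 5.2. Curved boundaries

A one-sided repeated significance test with at most $n$ observations has $g(k)=c\sqrt k$ with $c>0$. This boundary is concave. The stopping time and the overshoot therefore cost $O(\log^2n)$ expected calls, under the null hypothesis and under any iid alternative.

Consider next a Reed–Frost epidemic with $a\ge1$ initial infectives and $n-1$ susceptibles. Each susceptible escapes each infective independently with probability $q\in(0,1)$. Following the threshold idea of Sellke (1983), give the susceptibles iid uniform $[0,1]$ resistances. A susceptible is reached by the first $j$ infectives when its resistance is at most $1-q^j$.

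Let $S_1<\dots<S_{n-1}$ be the ordered resistances, and let $S_n=1$. The number of susceptibles ever infected is $\tau-1$, where

$$g(k)=1-q^{a+k-1}.$$

This boundary is concave, and the walk has exponential steps conditioned on a total of one. By scale invariance, no total is exceptional in Theorem C1. Thus, the final size is generated exactly from $O(\log^2n)$ beta, normal and uniform variates on average, uniformly in $a$ and $q$. For $a=1$, $\tau$ is the size of the component of a given vertex in the random graph $G(n,1-q)$.

### 5.3. Many passages of one walk

If the opened part of the face tree is stored, further questions about the same walk can be answered. We allow three kinds:

A. the value of $R_k$;

B. the first $j>k$, or the last $j<k$, for which $S_j>x$ (or $S_j\ge x$), if there is one;

C. the maximum of $S_j$ over $k\le j\le k'$.

**Theorem C3. Complexity.** *Let $n\ge2$. Any sequence of such questions about a walk of length $n$, each possibly depending on the earlier answers, can be answered with the exact joint distribution. With probability at least $1-1/n$, no question needs more than $2(3\lg n+2)^2$ calls. The expected number of calls for the most expensive question is at most $2(3\lg n+2)^2+1$.*

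*The same holds for a walk with integer steps $Y_i=X_i$, conditioned on the event $\{S_1\le0,\dots,S_{n-1}\le0,\ S_n=1\}$, provided that this event has positive probability.*

Let $v_1,\dots,v_n$ be the nodes, in preorder, of a Galton–Watson tree conditioned to have $n$ nodes. Let $1-X_i$ be the number of children of $v_i$. It is well known that $(S_k)$ is a conditioned walk of the type in Theorem C3 (see Devroye, 2012). For $k\le m$, the node $v_m$ lies in the subtree of $v_k$ if and only if $S_j\le S_{k-1}$ for all $k\le j<m$. Hence:

- The subtree of $v_k$ ends at $v_j$, where $j\ge k$ is the first index with $S_j>S_{k-1}$.
- The $i$-th child of $v_k$ is $v_{j+1}$, where $j\ge k$ is the first index with $S_j\ge S_k+i-1$.
- The parent of $v_k$ is $v_{j+1}$, where $j<k-1$ is the last index with $S_j\ge S_{k-1}$.
- For $k<m$, the lowest common ancestor of $v_k$ and $v_m$ is $v_{j+1}$, where $j<k$ is the last index with $S_j\ge\max(S_{k-1},\dots,S_{m-1})$.

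Each of these operations costs $O(\log^2n)$ expected calls to SPLIT. The table covers Poisson, geometric and binomial offspring, and thus Cayley trees, plane trees and $d$-ary trees.

Devroye (2012) generates the whole tree in linear expected time under a finite variance assumption. Polylogarithmic access to uniform Dyck paths, which code plane trees, was obtained by Biswas, Rubinfeld and Yodpinyanee (2020) from Catalan-type counting formulas. No counting formula is needed here.

## 6. Lower bounds

A *black-box generator* is a randomized algorithm that learns about the distribution of the steps $Y_i=X_i$ only through the two subroutines. It may call SUM with any argument, and SPLIT on any block it has obtained, as often as it likes. We require it to halt almost surely and to be exact for every step distribution with finite support. The algorithm of section 4.1 is of this kind.

**Theorem L1.** *Fix a horizon $n\ge2$.*

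A. *Suppose that a black-box generator for $g\equiv0$ returns $(\tau,S_\tau)$ on $\{\tau\le n\}$, and reports no passage otherwise. For Bernoulli $(1/n)$ steps, it has $E(N)\ge\frac12\log_3n-1$.*

B. *If the generator in part A never calls SPLIT, then $E(N)\ge n/18$ for the same steps.*

C. *A black-box generator for the indicator of $\{\max_{k\le n}|S_k|\le1\}$ has $N\ge n/2$ almost surely when the steps are identically zero.*

Thus, the uniformly bounded cost available for the Poisson-Poisson family cannot be attained in the generality of Theorem C1. These bounds do not restrict generators that are tailored to a known step distribution.

## 7. Appendix

For a fixed finite set of steps and a sufficiently small $\varepsilon>0$, the keys of all subsets are ordered in the same way as the averages of $X_i+\varepsilon Z_i$. In the proofs of Lemmas P1 and P2, we may therefore assume that the steps are real numbers, that distinct subsets have distinct averages, and that keys are averages.

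**Proof of Lemma P1.** Consider a sequence of $m$ steps with average $s$. The numbers $S_k-ks$, $0\le k<m$, are distinct. A rotation of the sequence is an arch if and only if it starts just after the position of the largest of them. So exactly one of the $m$ rotations is an arch, and there are $(m-1)!$ arches.

The vertices of the least concave majorant cut any sequence into arches with decreasing keys. Conversely, the chords of such a concatenation form a concave majorant which touches the walk at all its vertices. It is therefore the least one, and the decomposition is unique.

Orderings of $\ell$ steps thus correspond bijectively to partitions with an arch on each part. A partition with sizes $m_1,\dots,m_K$ has probability

$$\frac1{\ell!}\prod_{i=1}^K(m_i-1)!,\tag{3}$$

and given the partition, all choices of arches are equally likely. Formula (3) is also the law of the cycle partition. Finally, a given set of size $m$ is a face in $(m-1)!\,(\ell-m)!$ orderings. ∎

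**Proof of Lemma P2.** Let $s$ be the key of the arch. The first face of the left part is a proper initial segment of the arch, so its key is below $s$. The other faces of the left part have still smaller keys. The last face of the right part is a proper final segment, so its key is above $s$. The other faces of the right part have still larger keys. This proves the statement about the order.

It follows that the arch and the cut point can be recovered from the unordered collection of faces. We therefore have an injection from pairs (arch, cut point) into partitions with at least two parts and an arch on each part.

By Lemma P1, the first set has $(\ell-1)!\,(\ell-1)$ elements, and the second has $\ell!-(\ell-1)!$. These numbers are equal, so the injection is a bijection. It carries the uniform distribution to the uniform distribution, and the lemma follows from (3). ∎

**Proof of Lemma P3.** By Lemma P1, the cycle partition of $\ell$ objects has on average $1/m$ parts of size $m$, for $1\le m\le\ell$. The expected sum of $m(m-1)$ over its parts is therefore $\ell(\ell-1)/2$. The partition with one part has the largest possible sum, so excluding it can only lower the expectation. By induction, $EQ_j\le n(n-1)2^{-j}$.

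We have $L_j\le1+\sqrt{Q_j}$, and $\lg(1+\sqrt x)$ is increasing and concave. By Jensen's inequality,

$$\sum_{j\ge1}E\lg L_j\le\int_0^\infty\lg\bigl(1+n2^{-x/2}\bigr)\,dx=2\int_{-\infty}^{\lg n}\lg(1+2^u)\,du .$$

Write $\lg(1+2^u)=\max(u,0)+\lg(1+2^{-|u|})$. The integral of the last term over the real line is $\pi^2/(6\ln^22)<3.5$. The sum is thus at most $\lg^2n+7$. ∎

**Proof of Lemma P4.** Say that the point $c$ arrives at time $U_c$, and that the points $0$ and $n$ are present from the start. At any time, the points present divide $(0,n]$ into gaps. We follow the faces of all the gaps as time increases.

If an arriving point lies between two faces, then the faces do not change. Suppose that it lies inside a face $F$. By the proof of Lemma P2, the faces of the left part of $F$ have smaller keys than $F$, and hence smaller keys than all earlier faces of the gap. Similarly, the faces of the right part have larger keys than all later faces of the gap. By uniqueness in Lemma P1, the only change is that $F$ is replaced by its children.

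This process therefore builds the face tree. In particular, a non-root node $(a,b]$ of length $\ell\ge2$ is a face of the gap that contains it just before the first arrival in $\{a+1,\dots,b-1\}$.

Fix $(a,b]$ of length $\ell$, and a window $(c,c+m]$ containing it. This window is the gap in question if and only if two things happen. Its endpoints must precede its $m-1$ interior points, and the first of those interior points must be one of $a+1,\dots,b-1$. This event depends only on the $U_i$. Its probability is

$$w_0(m)=\frac{2(\ell-1)}{(m+1)m(m-1)},\qquad w_1(m)=\frac{\ell-1}{m(m-1)},\qquad w_2=\frac{\ell-1}{n-1},$$

according to whether none, one or both of the endpoints of the window belong to $\{0,n\}$.

Let $q(m,i)$ be the probability that $B$ is a face of $(c,c+m]$ and occupies $(c+i,c+i+\ell]$. By exchangeability, it does not depend on $c$. The sum of $q(m,i)$ over $i$ is the probability that $B$ lies in the window and is a face of it. By Lemma P1,

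$$\sum_iq(m,i)=\frac{\binom m\ell}{\binom n\ell}\cdot\frac1{\ell\binom m\ell}=\frac1{\ell\binom n\ell}.\tag{4}$$

For given $m$ and $i$, at most $\ell-1$ values of $c$ satisfy $c+i<t<c+i+\ell$. If $m<n$, at most two of the corresponding windows have an endpoint in $\{0,n\}$. If $m=n$, there is only one window. Since the $U_i$ are independent of the walk, the probability in the lemma is at most (4) multiplied by

$$(\ell-1)\sum_{m\ge\ell}w_0(m)+2\sum_{m=\ell}^{n-1}w_1(m)+w_2 .$$

Both sums telescope, and this expression equals

$$\frac{\ell-1}{\ell}+2\left(1-\frac{\ell-1}{n-1}\right)+\frac{\ell-1}{n-1}<3 .\qquad∎$$

We need some standard facts about stick-breaking.

**Lemma C1. (The procedure BREAK.)** *Apply BREAK to a set of $\ell$ objects, letting SPLIT remove a uniformly random subset of the requested size. Let $K$ be the number of parts, so that there are $K-1$ calls.*

*For $h=\ell$, the result is the cycle partition, and $K$ is distributed as a sum of independent indicators with means $1,\frac12,\dots,\frac1\ell$. For $h=\ell-1\ge1$, the result is the cycle partition conditioned on $K\ge2$, and $E(K-1)\le H_{\ell-1}\le\lg\ell$.*

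*In both cases, $E\,2^K\le2\ell$ and $E(K\lg K)\le E(K)\lg(2+H_\ell)$.*

**Proof of Lemma C1.** Let $h=\ell$. Consider an ordered partition with sizes $m_1,\dots,m_K$, and put $r_i=m_i+\dots+m_K$. The probability that its parts are produced in this order is

$$\prod_i\frac1{r_i\binom{r_i}{m_i}}=\frac{\prod_i(m_i-1)!}{\ell!}\prod_i\frac{m_i}{r_i}.$$

The last product is the probability of this order under size-biased sampling without replacement. It sums to one over the $K!$ orders, which gives (3). The representation of the number of cycles by indicators is classical, and yields $E\,2^K=\prod_{j\le\ell}(1+1/j)=\ell+1$.

Taking $h=\ell-1$ conditions on the first $M$ being different from $\ell$, that is, on $K\ge2$. Given this $M$, the variable $K-1$ is the number of cycles for $\ell-M\le\ell-1$ objects. The bounds on $E(K-1)$ and $E\,2^K$ follow.

In both cases, given the first $M$, the variable $K$ is a sum of independent indicators, with mean $\mu\le1+H_\ell$ and second moment at most $\mu^2+\mu$. Jensen's inequality for the size-biased law of $K$ bounds the conditional mean of $K\lg K$ by $\mu\lg(\mu+1)$. ∎

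**Proof of Theorem C1.** *Exactness.* Imagine that, after the set-up, every block of length at least two is opened. This gives an ordered tree of blocks, of which the algorithm reveals a part. We claim that this tree is distributed as the face tree, with each node labelled by its length and total.

Take $n$ iid steps, and run the same construction on their indices, letting SPLIT choose a uniformly random subset of indices independently of the steps. Condition on the unordered set of steps. By Lemma C1, the resulting tree of sets has the branching rule given by Lemmas P1 and P2. The children of each node are also ordered by the rules of those lemmas. So this tree is distributed as the face tree.

On the other hand, condition on all the index sets, and reveal the totals one split at a time. At each stage, the totals revealed so far are equivalent to the totals of the current blocks, which are disjoint. The steps in a current block are therefore iid conditioned on their total. Hence the next total has exactly the law that defines SPLIT. This proves the claim.

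We may now regard the algorithm as exploring the face tree of an actual walk. At the start of each iteration, $R=R_t$, we have $\tau>t$, and List consists of arches that tile $(t,n]$ from left to right. Opening a block preserves these properties. So does skipping a block, because by (2) a skipped block contains no passage. A block of length one that fails the test is the passage step. Hence the output is exact. Each call increases by one the number of groups into which the $n$ steps have been divided, so $N\le n$.

*Complexity.* Condition on the set of steps. The set-up takes $H_n$ calls on average. The lengths of the parts of a block are generated after the decision to open it. By Lemma C1,

$$E(N)\le H_n+E\sum_{(a,b]\text{ opened}}H_{b-a-1}.\tag{5}$$

An opened node $(a,b]$ has $\tau>a$. Those with $\tau\le b$ contain the passage step, so there is at most one of them in each generation. By Lemma P3, their contribution to (5) is at most

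$$\sum_{j\ge1}E\lg L_j\le\lg^2n+7 .$$

Now consider an opened node with $\tau>b$. Let $s$ be its slope, and put

$$f(k)=g(k)-S_a-(k-a)s,\qquad a\le k\le b.$$

Then $f(a)\ge0$ and $f(b)\ge0$, while $f$ is negative somewhere. Let $t$ be its leftmost minimizer. Then $a<t<b$ and $d_t<s$, and the first nonzero term of $d_{t+1}-s,\dots,d_b-s$ exists and is positive.

Let $T(s)$ be the set of indices of the negative terms in the changes from minus to plus of $(d_k-s)$. We have shown that $t\in T(s)$. The set $T(s)$ has at most $\kappa$ elements, and it depends only on $g$ and on the *set* of steps in the node.

Apply Lemma P4 to each of the $\binom n\ell$ sets of size $\ell$, and to each $t$ in the corresponding $T(s)$. The expected number of opened nodes of length $\ell$ with $\tau>b$ is then at most $3\kappa/\ell$. Their contribution to (5) is at most

$$3\kappa\sum_{\ell=2}^n\frac{H_{\ell-1}}\ell=3\kappa\sum_{1\le i<\ell\le n}\frac1{i\ell}\le\frac32\kappa H_n^2 .$$

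Adding the three contributions and using $H_n\le\lg(n+1)$ gives the bound.

The identity in law of the two trees persists after conditioning on the root total, and the bound was proved conditionally on the set of steps. This proves the last statement of the theorem. ∎

**Proof of Theorem C2.** Exactness follows from Theorem C1 and the Markov property. Given that stage $j$ is reached, its boundary is $g(t_{j-1}+\cdot)-S_{t_{j-1}}$. This is nonnegative at zero, and its value of $\kappa$ is no larger than that of $g$.

Stage $0$ takes at most two calls. For $j\ge1$, the length of stage $j$ is less than $2^{2^j}$. Given that it is reached, its expected cost is at most

$$\left(1+\tfrac32\kappa\right)4^j+2^j+7\le\left(\tfrac{13}4+\tfrac32\kappa\right)4^j .$$

It is reached if and only if $\tau>t_{j-1}$, that is, $4^j<4\lg^2\tau$. The sum of $4^j$ over these $j$ is at most $\frac{16}3\lg^2\tau$. This gives the first bound.

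Let $g\equiv0$. Then $\tau>n$ if and only if no face of $(0,n]$ has a positive slope. By the construction in the previous proof, the faces are distributed as the parts of a cycle partition of the indices, chosen independently of the steps. Given that partition, the totals of the parts are independent. Hence, by Lemma C1,

$$P(\tau>n)\le E(1-\rho)^K=\prod_{j=1}^n\left(1-\frac\rho j\right)\le(n+1)^{-\rho}.$$

Thus $P(\tau>x)\le x^{-\rho}$ for all real $x\ge1$. So $\ln\tau$ is stochastically smaller than an exponential random variable with mean $1/\rho$, and $E\lg^2\tau\le2/(\rho\ln2)^2$. Finally, $36/\ln^22<75$. ∎

**Proof of Theorem C3.** We may imagine that the whole face tree is generated in advance and revealed on demand. All answers then refer to one walk with the correct law, however the questions are chosen. We store the times and positions at both ends of each revealed node. We first show that a question needs only the ancestors of at most two leaves to be opened.

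For A, open the ancestors of step $k$. For C with $k<k'$, open those of steps $k+1$ and $k'$. Then $(k,k']$ is tiled by children of the opened nodes. By (2), the maximum is attained at an end of a tile.

For the forward version of B, open the ancestors of step $k+1$, and stop if $S_{k+1}>x$. Otherwise, the right siblings of this leaf and of its ancestors tile $(k+1,n]$. By (2), a tile with both ends at most $x$ stays at most $x$. So the answer, if there is one, lies in the first tile whose right end exceeds $x$. Descend to the first child of that tile whose right end exceeds $x$, and continue down to a leaf. The backward version is symmetric, and weak inequalities are treated in the same way.

Let $J=\lceil3\lg n\rceil$. By Lemma P3, generation $J$ contains a node of length at least two with probability at most $EQ_J/2\le1/(2n)$. Outside this event, every leaf has at most $J$ proper ancestors.

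There are at most $n$ internal nodes. By Lemma C1 and Markov's inequality, each has more than $3\lg n+2$ children with conditional probability at most $2n/(4n^3)$. So the probability that some node has that many children is at most $1/(2n)$.

Opening a node, including the root, takes no more calls than it has children. This proves the bound that holds with probability $1-1/n$. Since there are never more than $n$ calls in all, the bound on the expectation follows.

Finally, a sequence of integer steps with total $1$ is an arch if and only if $S_k\le0$ for $0<k<n$. Given the set of steps, this has probability $1/n$. Conditioning on it therefore leaves the law of the set, given $S_n=1$, unchanged, and makes the order a uniform arch. We thus start from a block of length $n$ and total $1$, whose tie-breaking coordinate is normal with variance $n$, and open it like any other arch. The estimates above apply without change. ∎

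**Proof of Theorem L1.** Call the list of calls, answers and final output a *run*. For steps with finite support, the probability of a run is a product of two factors. One depends only on the algorithm. The other is the product of the conditional probabilities of the answers, which are

$$P(S_m=y)\quad\text{for SUM},\qquad\frac{P(S_m=y')\,P(S_{\ell-m}=y-y')}{P(S_\ell=y)}\quad\text{for SPLIT}.\tag{6}$$

In the cases considered below, there are countably many runs.

Let the steps be Bernoulli $(1/n)$. With probability $1-(1-1/n)^n\ge1-1/e$, the output has $S_\tau=1$. We claim that every run of positive probability with such an output contains a block of slope $1$.

Suppose not, and consider the uniform distribution on the finite set consisting of $0$ and the slopes of all blocks in the run. For this step distribution, all the probabilities (6) in the run are positive, so the run has positive probability. But all steps lie in $[0,1)$, so $S_\tau<1$. This contradicts exactness, and proves the claim.

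Let $\Phi_j$ be the maximum of $1/n$ and the slopes seen in the first $\min(j,N)$ calls. SUM yields one slope with mean $1/n$. By exchangeability, SPLIT yields two slopes, each with conditional mean equal to the slope of the block that was split. All slopes are nonnegative, so $E\Phi_{j+1}\le3E\Phi_j$, and $P(\Phi_j=1)\le3^j/n$. Therefore

$$P(N>j)\ge1-\frac1e-\frac{3^j}n>\frac12\qquad\text{whenever }3^j\le n/9 .$$

Summing over $j\ge0$ proves part A.

Without SPLIT, each call yields slope $1$ with probability at most $1/n$. The same argument gives $P(N>j)>1/2$ for all $j\le n/9$, which proves part B.

For part C, suppose that for steps identically zero, some run with $j<n/2$ calls has positive probability. Its output must say that the walk stays in $[-1,1]$.

Now let the steps be $0$ with probability $\delta\in(0,\frac12]$, and uniform on $\{-4,-2,2,4\}$ otherwise. Then $P(S_1=0)=\delta$. For $m\ge2$ we have $P(S_m=0)\ge8^{-m}$, as is seen by concatenating the patterns $(2,-2)$ and $(2,2,-4)$. By (6), the run has probability at least $c\,\delta^{2j}$, where $c>0$ does not depend on $\delta$. But the walk stays in $[-1,1]$ up to time $n$ with probability $\delta^n$. Since $2j<n$, this is a contradiction for small $\delta$. ∎

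## References

Abramson, J. and J. Pitman (2011), Concave majorants of random walks and related Poisson processes, *Combinatorics, Probability and Computing* 20; arXiv:1011.3262.

Biswas, A.S., R. Rubinfeld and A. Yodpinyanee (2020), Local access to huge random objects through partial sampling, *Innovations in Theoretical Computer Science (ITCS 2020)*.

Blanchet, J., J. Dong and Z. Liu (2019), Exact sampling of the infinite horizon maximum of a random walk over a nonlinear boundary, *Journal of Applied Probability* 56; arXiv:1609.06402.

Bodini, O. and F. Durand (2026), Entropic sampling of exact-size context-free trees in linear time, arXiv:2612.02661.

Broutin, N. and J.-F. Marckert (2023), Convex minorant trees associated with Brownian paths and the continuum limit of the minimum spanning tree, arXiv:2307.12260.

Chi, Z. (2016), On exact sampling of the first passage event of a Lévy process with infinite Lévy measure and bounded variation, *Stochastic Processes and their Applications* 126; arXiv:1207.2495.

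Consul, P.C. and G.C. Jain (1973), A generalization of the Poisson distribution, *Technometrics* 15.

Devroye, L. (1986), *Non-Uniform Random Variate Generation*, Springer-Verlag, New York.

Devroye, L. (1989), Random variate generators for the Poisson-Poisson and related distributions, *Computational Statistics and Data Analysis* 8.

Devroye, L. (1992), A branching process method in Lagrange random variate generation, *Communications in Statistics: Simulation and Computation* 21, 1–14.

Devroye, L. (2012), Simulating size-constrained Galton–Watson trees, *SIAM Journal on Computing* 41.

Ferreiro-Castilla, A. and K. van Schaik (2015), Applying the Wiener–Hopf Monte Carlo simulation technique for Lévy processes to path functionals, *Journal of Applied Probability* 52; arXiv:1306.3923.

Goldie, C.M. (1989), Records, permutations and greatest convex minorants, *Mathematical Proceedings of the Cambridge Philosophical Society* 106.

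González Cázares, J.I., A. Mijatović and G. Uribe Bravo (2022), Geometrically convergent simulation of the extrema of Lévy processes, *Mathematics of Operations Research* 47; arXiv:1810.11039.

Lovász, L. and S. Vempala (2007), The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms* 30.

Sellke, T. (1983), On the asymptotic distribution of the size of a stochastic epidemic, *Journal of Applied Probability* 20.

Sparre Andersen, E. (1954), On the fluctuations of sums of random variables II, *Mathematica Scandinavica* 2.

Spitzer, F. (1956), A combinatorial lemma and its application to probability theory, *Transactions of the American Mathematical Society* 82.

Stadlober, E. (1990), The ratio of uniforms approach for generating discrete random variates, *Journal of Computational and Applied Mathematics* 31.

Walter, B. and K.J. Wiese (2020), Sampling first-passage times of fractional Brownian motion using adaptive bisections, *Physical Review E* 101, 043312.
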